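\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,fullpage,dsfont}
\usepackage[round]{natbib}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathds{E}}
\newcommand{\stm}[1]{\medskip\noindent\emph{\textbf{#1:}}}
\newcommand{\prf}{\medskip\noindent\emph{Proof:} }
\allowdisplaybreaks

\title{The Price of Filtering in Combinatorial Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under filtered semibandit feedback, the outcome of each arm passes through a random filter that depends on the combination played. The agent sees only the filtered values and is paid according to them. The existing general guarantee needs an estimator that undoes the filter, and it deteriorates as the filter becomes less informative. We ask how much the worst filter can cost. For $k$ independent arms and known filters we find the answer, up to constants, in two cases. Over any convex class of arm distributions on which the expected reward depends only on the means, filtering is free. With a bounded reward moment of order $1+\epsilon$ and gap $\Delta$, the regret has the order $k\Delta^{-1/\epsilon}\ln n$ of the ordinary $k$-armed bandit. For Poisson arms with means at most $M$, filtering is not free. For small gaps the worst filter multiplies the regret $k\Delta^{-1}\ln n$ by the solution $D$ of $D\ln(1+D/M)=\ln(1/\Delta)$. Neither result assumes monotonicity, smoothness, or that the means can be estimated.
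\end{abstract}

\section{Introduction}

This paper determines the worst-case cost of filtering in the Combinatorial Multi-Armed Bandit (CMAB) problem of \citet{Grant2017}. In that problem an agent repeatedly plays combinations of $k$ arms. Each arm played produces a hidden outcome, and a filter turns the outcome into an observation. The filter may change with the combination, and the reward is a function of the observations. The model comes from search, where a sensor spread over more cells detects less in each (see Section \ref{Motivation}).

The model allows any filter, but the regret bound of \citet{Grant2017} has three further hypotheses. Two are the monotonicity and bounded smoothness conditions of \citet{Chen2013}. The third is that the hidden means can be estimated from filtered data at a prescribed rate. For binomial filtering of Poisson counts this puts a factor $\gamma_{min}^{-2}$ in the bound, where $\gamma_{min}$ is the smallest detection probability. Yet whatever a filter hides from the agent it also hides from the reward. It is therefore natural to ask whether any filter can make the problem substantially harder, and if so by how much.

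We answer this for both kinds of arm considered in that paper. The first kind ranges over a convex class, such as all distributions obeying a moment bound. Here no filter, reward or family of combinations is harder than the unfiltered $k$-armed bandit (Theorem 4). The second kind is Poisson. Here binomial filters cost nothing, but the worst filter costs a factor that we determine up to absolute constants (Theorem 8). For a fixed range of means and a gap $\Delta\to0$, the factor has order $\ln(1/\Delta)/\ln\ln(1/\Delta)$. The two answers are compatible because the model requires the expected reward to depend only on the means. This restricts the filters and rewards over a convex class, and is automatic for Poisson arms.

Later work on filtered feedback has concentrated on binomial filters and linear rewards. \citet{Grant2020} reduce the factor above to $\gamma_{min}^{-1}$, and \citet{GS2021} treat a continuum of cells. For randomly triggered arms, \citet{WangChen} remove the analogous factor under a weighted smoothness condition. \citet{Merlis} and \citet{Liu} reduce or remove the dependence on the size of a combination under variance-weighted conditions. For independent outcomes, Hellinger distance can take the place of smoothness \citep{Guo,HuGhuge,Zhuo}, and we use this idea. \citet{Harada} go beyond monotone problems. In these last six papers, and in that of Wang and Chen, an outcome that is observed is observed exactly. \citet{Agarwal} also allow censored observations in monotone problems. General theories of structured bandits \citep{GravesLai,Foster} express regret through an optimisation problem, which has to be evaluated for each model. We know of no earlier matching bounds over all filters.

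Our tools have other sources. For convex classes we use the tests of \citet{LeCam} and \citet{Birge}, in the form of \citet{GJN}, within an interval search like that of \citet{DonohoLiu}. The confidence levels follow \citet{AuerOrtner}. For Poisson arms we use elimination with an optimal design \citep{KW,LS} and polynomial approximation, which is familiar from the study of Poisson mixtures \citep{WuYang}. The main new step in each case is to find a measure of uncertainty that controls the reward and contracts by a fixed factor under every filter.

Section \ref{Motivation} describes the search application and Section \ref{Framework} the model. Section \ref{Main} gives the algorithm and the results, and Section \ref{Discussion} discusses them. The longer proofs are in the appendices.

\section{Motivating Example - Search with Imperfect Sensors}\label{Motivation}

\subsection{Problem Specification}

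In each round $X_i$ objects appear in cell $i$, with unknown mean $\mu_i$. A searcher who covers the set of cells $S$ receives $B_i\sim Bin(X_i,\gamma_{i,S})$ signals from each cell $i\in S$. A real sensor need not report $B_i$. It may add false alarms, repeat signals or fail for a whole round. It may saturate and report $\min(B_i,c)$, or raise an alarm only when $B_i\ge c$. Signals may also collide, so that a report is made only when $B_i=1$. The searcher is paid according to the reports.

\subsection{Link to Combinatorial Multi-Armed Bandits}

Each of these sensors is a filter. With independent false alarms, repetitions and failures, the expected number of reports is affine in $\mu_i$ whatever the distribution of $X_i$. We can then leave that distribution unspecified apart from a moment bound, as in Section \ref{Convex}.

The other sensors need a model for the counts, and Section \ref{Poisson} takes them to be Poisson. With collisions, the probability of a report is then $\gamma_{i,S}\mu_ie^{-\gamma_{i,S}\mu_i}$. This is not monotone in $\mu_i$ and does not identify it. An algorithm for all filters therefore cannot rely on estimating the means.

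\section{Framework}\label{Framework}

Arm $i\in\{1,\dots,k\}$ has an unknown distribution $\nu_i$, with mean $\mu_i$, in a known class $\mathcal P_i$. Let $J_i$ be the set of means in $\mathcal P_i$. The agent has a finite set $\mathcal S$ of combinations. As suggested in the discussion of \citet{Grant2017}, a set of arms may occur in $\mathcal S$ under several labels, one for each way of playing it.

When $S$ is played, each $i\in S$ generates a fresh outcome $X_i\sim\nu_i$ and an observation $Y_i\sim K_{i,S}(\cdot\mid X_i)$. The filter $K_{i,S}$ is a known Markov kernel into a Polish space, and $K_{i,S}\nu_i$ denotes the distribution of $Y_i$. The pairs $(X_i,Y_i)$ are independent across arms. The agent sees $\mathbf Y_S=(Y_i)_{i\in S}$ and receives $R_S(\mathbf Y_S)$, where $R_S$ is known. For $i\notin S$ we treat $Y_i$ as a constant. The horizon $n\ge\max(k,2)$ is known.

The first assumption below is part of the original model. The second fixes the scale of the reward.

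\medskip\noindent\emph{\textbf{Assumption A} - Sufficiency of the Means}: On $\prod_i\mathcal P_i$, the expectation of $R_S(\mathbf Y_S)$ is a function $r_{\bs\mu}(S)$ of the means alone.

\medskip\noindent\emph{\textbf{Assumption B} - Reward Moment}: There are $\epsilon\in(0,1]$ and $u>0$ such that $\E|R_S(\mathbf Y_S)-r_{\bs\mu}(S)|^{1+\epsilon}\le u$ for all $S$ and all $\bs\nu\in\prod_i\mathcal P_i$.

\medskip
We put $q=\epsilon/(1+\epsilon)$ and $\sigma=u^{1/(1+\epsilon)}$. The letter $C$ denotes absolute constants and $C_\epsilon$ denotes constants depending only on $\epsilon$. For distributions with densities $p$ and $p'$, the squared Hellinger distance is
\[
H^2=\tfrac12\int(\sqrt p-\sqrt{p'})^2=1-\int\sqrt{pp'}.
\]
Recall that $H$ is a metric, and that $H^2$ is jointly convex, subadditive over products and at most the total variation distance.

\section{F-Elim}\label{Main}

We first state an elimination scheme, F-Elim, which is built around an unspecified refinement rule. We then give one rule for convex classes and another for Poisson counts.

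\subsection{Regret Notation}

The gap of $S$ is $\Delta_S=\max_{S'}r_{\bs\mu}(S')-r_{\bs\mu}(S)$, and the regret is $Reg_n=\E\sum_{t=1}^n\Delta_{S_t}$. The smallest and largest positive gaps are $\Delta_{min}$ and $\Delta_{max}$. If no gap is positive the regret is zero.

\subsection{General Algorithm Statement and Regret Bound}

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 1: F-Elim}

\smallskip
\textbf{Initialisation:} Set $I_i=J_i$ for each arm.

\textbf{Phase $\ell=0,1,2,\dots$:} Let $\mathcal B_\ell=\prod_iI_i$. Call $S$ \emph{active} if it maximises $r_{\bs\theta}$ for some $\bs\theta\in\mathcal B_\ell$. Run the refinement rule, which plays active combinations for at least one round and replaces each $I_i$ by a subset. If the subset would be empty, keep one point of $I_i$ instead.
}}
\end{center}

\stm{Lemma 1} Suppose that there are numbers $N_\ell$ and $o_\ell\in(0,\infty]$ with the following properties.
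\begin{itemize}
\item[(i)] Phase $\ell$ lasts at most $N_\ell$ rounds.
\item[(ii)] If it starts with $\bs\mu\in\mathcal B_\ell$, it ends by round $n$ with $\bs\mu\notin\mathcal B_{\ell+1}$ with conditional probability at most $N_\ell/n$.
\item[(iii)] $|r_{\bs\theta}(S)-r_{\bs\theta'}(S)|\le o_\ell$ for all $\bs\theta,\bs\theta'\in\mathcal B_\ell$ and all $S$ active in phase $\ell$.
\end{itemize}
Then, with $g_\ell=\min(2o_\ell,\Delta_{max})$, for every $\Delta>0$,
\begin{equation}
Reg_n\le2\sum_{\ell:\,g_\ell\ge\Delta}g_\ell N_\ell+n\Delta\,\mathds I\{\Delta>\Delta_{min}\}.\label{general}
\end{equation}

\prf Suppose $\bs\mu\in\mathcal B_\ell$. Then an optimal combination $S^*$ is active. If $S$ is optimal for $\bs\theta\in\mathcal B_\ell$, then
\[
\Delta_S\le r_{\bs\mu}(S^*)-r_{\bs\theta}(S^*)+r_{\bs\theta}(S)-r_{\bs\mu}(S)\le2o_\ell .
\]
Charge each round to the last phase $\ell$ begun so far with $\bs\mu\in\mathcal B_\ell$. The active sets are nested, so the round costs at most $g_\ell$. By (i) and (ii), at most $2N_\ell$ rounds are charged to $\ell$ in expectation. A round with $g_\ell<\Delta$ costs less than $\Delta$, and costs nothing if $\Delta\le\Delta_{min}$. $\square$

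\medskip
To verify (iii) we use the fact that the reward is a function of the observations.

\stm{Lemma 2} Under Assumptions A and B, let $\bs\nu,\bs\nu'\in\prod_i\mathcal P_i$ have means $\bs\theta,\bs\theta'$. If
$\sum_iH^2(K_{i,S}\nu_i,K_{i,S}\nu_i')\le\eta\le1/8$, then $|r_{\bs\theta}(S)-r_{\bs\theta'}(S)|\le8\sigma\eta^q$.

\prf See Appendix \ref{AppStab}.

\subsection{Convex Classes with Heavy Tails}\label{Convex}

\noindent\emph{\textbf{Assumption C} - Convexity}: Each $\mathcal P_i$ is convex and each $J_i$ is a compact interval. For each $i$ and $S$, at least one of the following regularity conditions holds.
\begin{itemize}
\item[(C1)] The distributions $K_{i,S}\nu$, $\nu\in\mathcal P_i$, have densities with respect to a common $\sigma$-finite measure.
\item[(C2)] $\mathcal P_i$ is weakly compact, and the mean and the map $\nu\mapsto K_{i,S}\nu$ are weakly continuous on it.
\end{itemize}
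Condition (C1) holds for every filter of count data. Condition (C2) covers the class of all real distributions with a given bound on $\E|X|^{1+\epsilon}$, under any weakly continuous filter.

The distribution of an observation may depend on all of $\nu_i$, so we measure information by the hardest pair with given means. For $a,b\in J_i$ define
\[
h_{i,S}(a,b)=\inf\big\{H^2(K_{i,S}\nu,K_{i,S}\nu'):\ \nu,\nu'\in\mathcal P_i\text{ have means }a,b\big\}.
\]
For a closed interval $I\subseteq J_i$ with middle third $[a,b]$, put $\omega_{i,S}(I)=h_{i,S}(a,b)\in[0,1]$.

\stm{Lemma 3} Under Assumptions A--C the following hold.
\begin{itemize}
\item[(a)] If $I'$ is the lower or upper two thirds of $I$, then $\omega_{i,S}(I')\le\frac23\omega_{i,S}(I)$.
\item[(b)] If $\sum_i\omega_{i,S}(I_i)\le\eta$ with $0<\eta\le1/8$, then $r_{\bs\theta}(S)$ varies by at most $48\sigma\eta^q/q$ over $\prod_iI_i$.
\item[(c)] Let $I$ have middle third $[a,b]$. There is a bounded function $\phi=\phi_{i,S,I}$ such that, when $S$ is played,
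\[
\E e^{\phi(Y_i)}\le e^{-\omega_{i,S}(I)/2}\ \text{ if }\mu_i\le a,\qquad
\E e^{-\phi(Y_i)}\le e^{-\omega_{i,S}(I)/2}\ \text{ if }\mu_i\ge b.
\]
\end{itemize}

The proof is in Appendix \ref{AppConvex}. Our first rule runs these tests on all arms at once and cuts each interval at most once per phase. An interval about which the active combinations say little may never be cut.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Testing rule, phase $\ell$}

\smallskip
Set $\eta_\ell=k(5/6)^\ell$ and $L_\ell=\ln(e+n\eta_\ell)$. Declare every arm open, with $Z_i=V_i=0$. Play any active combination once and ignore the observations.

While some active $S$ has $\sum_{i\text{ open}}\omega_{i,S}(I_i)>\eta_\ell/2$:

\quad 1. Play $S$. For each open $i$, add $\phi_{i,S,I_i}(Y_i)$ to $Z_i$ and $\omega_{i,S}(I_i)$ to $V_i$.

\quad 2. Close each open $i$ with $V_i\ge2L_\ell$. On closing it, replace $I_i$ by its upper two thirds if $Z_i>0$ and by its lower two thirds otherwise.
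}}
\end{center}

\stm{Theorem 4} Under Assumptions A--C, F-Elim with the testing rule satisfies
\begin{align}
Reg_n&\le C_\epsilon\,k\Big(\big(u/\Delta_{min}\big)^{1/\epsilon}+\Delta_{max}\Big)\ln n,\label{gap}\\
Reg_n&\le C_\epsilon\Big((un)^{\frac1{1+\epsilon}}\big(k\ln(ek)\big)^{\frac\epsilon{1+\epsilon}}+k\Delta_{max}\ln n\Big).\label{free}
\end{align}
Conversely, for $u=1$ and $0<\Delta\le1/6$ there is an unfiltered problem satisfying Assumptions A--C with the following property. Every algorithm has regret at least $6^{-1/q}k\Delta^{-1/\epsilon}\ln(n\Delta^{1/q}/k)$ on some instance with $\Delta_{min}=\Delta$ and $\Delta_{max}\le2\Delta$.

\prf The upper bounds are proved in Appendix \ref{AppConvex}. The converse uses the $k$-armed example of \citet{Bubeck2013} and is recalled in Appendix \ref{AppLower}.

\medskip
The filters and the family $\mathcal S$ enter these bounds only through $u$ and the gaps. The rule itself uses neither $u$ nor $\epsilon$.

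\subsection{Arbitrarily Filtered Poisson Counts}\label{Poisson}

Now let every $\mathcal P_i$ consist of the Poisson distributions $P_\theta$ with $\theta\in[0,M]$, where $M\ge1$. Assumption A is automatic. We take $\epsilon=1$, so Assumption B bounds the variance of the reward by $u$. Define
\[
\Lambda(d)=d\ln(1+d/M),\qquad D=\Lambda^{-1}.
\]
Thus $D(\lambda)$ has order $\sqrt{M\lambda}$ for $\lambda\le M$, and order $\lambda/\ln(e\lambda/M)$ for $\lambda\ge M$. We have $\Lambda(cd)\ge c\Lambda(d)$ for $c\ge1$, $\Lambda(d)\ge d^2/(M+d)$ and $\Lambda(1)\le\ln2$. Hence
\begin{equation}
D(c\lambda)\le cD(\lambda)\quad(c\ge1),\qquad D(\lambda)\le\lambda+\sqrt{M\lambda},\qquad D(\ln2)\ge1.\label{Dfacts}
\end{equation}
The next lemma says that, at accuracy $e^{-\lambda}$, the Poisson family spans about $D(\lambda)$ dimensions.

\stm{Lemma 5} Let $d\ge1$ be an integer.
\begin{itemize}
\item[(a)] There are vectors $\psi(\theta)\in[-1,1]^d$ and $a(x)\in\mathds R^d$, numbers $\zeta(x)\ge0$ and a finite $B$ such that, for all $\theta\in[0,M]$ and $x\in\{0,1,\dots\}$,
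\[
|P_\theta(x)-a(x)^\top\psi(\theta)|\le\zeta(x),\qquad|a(x)|\le B\zeta(x),
\]
and $\sum_x\zeta(x)\le\xi:=3(1+M/d)e^{-\Lambda(d)/2}$.
\item[(b)] If $0<\alpha\le e^{-20\Lambda(d)}$, there are $\theta_0,\dots,\theta_d\in[0,M]$ and functions $f_1,\dots,f_d$ with values in $[-1,1]$ such that $\E_{\theta_l}f_j(X)=\alpha\,\mathds I\{j=l\}$ for all $j$ and $l$.
\end{itemize}

The proof is in Appendix \ref{AppApprox}. Part (a) gives the features for our second rule. Fix $i$ and $S$, and let $\kappa(y\mid x)\le2^x$ be a density of the filter with respect to $\sum_x2^{-x}K_{i,S}(\cdot\mid x)$. All integrals over $y$ use this measure. Suppressing $i$ and $S$, put
\[
p_\theta(y)=\sum_xP_\theta(x)\kappa(y\mid x),\quad \tilde a(y)=\sum_xa(x)\kappa(y\mid x),\quad \tilde\zeta(y)=\sum_x\zeta(x)\kappa(y\mid x).
\]
Let $\overline p(y)$ and $\underline p(y)$ be the supremum and infimum of $p_\theta(y)$ over $\theta\in I_i$. They are measurable because $p_\theta(y)$ is continuous in $\theta$. With the convention $0/0=0$, define
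\[
w=\overline p+\tilde\zeta,\qquad A_{i,S}=\frac\xi d\,\mathrm{Id}+\int\frac{\tilde a\tilde a^\top}{w}.
\]
This matrix is positive definite, and it is finite because $|\tilde a|\le B\tilde\zeta$.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Design rule, phase $\ell$}

\smallskip
Set $\eta_\ell=3kM2^{-\ell}$, $d=\lceil D(3\ell+27)\rceil$, $L=\ln(2Mn^3)$ and $N=\lceil2^{13}kdL/\eta_\ell\rceil$.

\quad 1. Choose a distribution $\pi$ on the active combinations that maximises $\sum_i\ln\det\bar A_i$, where $\bar A_i=\sum_S\pi(S)A_{i,S}$. Play $N$ independent draws from $\pi$.

\quad 2. Let $Q_{i,\theta}$ be the distribution of $(S,Y_i)$ in such a round when $\mu_i=\theta$. Let $\hat\theta_i$ maximise the likelihood of the $N$ pairs over the multiples of $n^{-2}$ in $[0,M]$.

\quad 3. Replace $I_i$ by $\{\theta\in I_i:H^2(Q_{i,\theta},Q_{i,\hat\theta_i})\le4L/N\}$, which need not be an interval.
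}}
\end{center}

\stm{Theorem 6} For Poisson arms, any filters and any rewards of variance at most $u$, F-Elim with the design rule satisfies, for every $\Delta>0$,
\[
Reg_n\le C\,kD(\lambda)\Big(\frac u\Delta+\Delta_{max}\Big)\ln(Mn)+n\Delta\,\mathds I\{\Delta>\Delta_{min}\},
\]
where $\lambda=\ln\big(ekM(1+u/\Delta^2)\big)$.

\medskip
For comparison we record a simpler bound for binomial filters. It includes the case of no filtering.

\stm{Proposition 7} If in addition $Y_i\sim Bin(X_i,\gamma_{i,S})$ with $\gamma_{i,S}\in[0,1]$, there is a rule for which $Reg_n\le Ck(u/\Delta_{min}+\Delta_{max})\ln n$.

\prf Both results are proved in Appendix \ref{AppPoisson}.

\medskip
We can now state the price of filtering. For a problem with $k$ Poisson arms and rewards in $[0,1]$, take the minimax regret over the instances with $\Delta_{min}\ge\Delta$. Let $\mathcal R_{all}$ be the supremum of this quantity over all families $\mathcal S$, rewards and filters. Let $\mathcal R_{bin}$ be the supremum when the filters must be binomial.

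\stm{Theorem 8} Let $k\ge1$, $M\ge1$, $0<\Delta\le2^{-23}/(kM)$ and $n\ge\Delta^{-5}$. Then, up to absolute constant factors,
\[
\mathcal R_{bin}\asymp\frac{k\ln n}\Delta,\qquad\mathcal R_{all}\asymp D\big(\ln(1/\Delta)\big)\,\frac{k\ln n}\Delta.
\]

\prf Apply Theorem 6 and Proposition 7 with $u=1$. Here $\Delta_{max}\le1$, $M\le n$ and $\lambda\le C\ln(1/\Delta)$, so (\ref{Dfacts}) gives the upper bounds. The lower bounds are proved in Appendix \ref{AppLower}.

\section{Discussion}\label{Discussion}

A filter that merely weakens the signal also weakens the effect of the arm on the reward. The costly filters are different. Each of those in Appendix \ref{AppLower} responds to one candidate value of $\mu_i$ and cannot tell the other candidates apart, so that one arm behaves like $D$ separate arms. Over a convex class, Assumption A makes the expected reward affine in each mean, which rules out such a response.

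Return to the search problem with binomial detection and reward $\sum_{i\in S}Y_i$. For Poisson counts with $\E X_i^2\le u_{max}$, the bound of \citet{Grant2017} has leading term of order
\[
\frac{k^3u_{max}\Delta_{max}\ln n}{\gamma_{min}^2\Delta_{min}^2}.
\]
Theorem 4 applies to \emph{all} count distributions with $\E X_i^2\le u_{max}$. Since $\E Y_i^2\le\gamma_{i,S}\E X_i^2$, we may take $u=\Gamma u_{max}$, where $\Gamma=\max_S\sum_{i\in S}\gamma_{i,S}$. The leading term is then $k\Gamma u_{max}\ln n/\Delta_{min}$. Independent false alarms with known distributions only add their total variance to $u$. For saturating, threshold and colliding sensors with Poisson counts, Theorem 6 applies. For rewards in $[0,1]$, optimising its free parameter $\Delta$ also gives regret $M^{1/4}\sqrt{kn}$ up to logarithmic factors, whatever the gaps.

These results are statistical. The rules search over the active combinations, and we do not claim that they are computationally efficient. They use knowledge of the filters and independence across arms, and the latter is not needed by the general argument of \citet{Grant2017}. The gap-dependent bounds are sharp in the worst case, but need not be for each problem. We have not settled whether the factor $\ln(ek)$ in (\ref{free}) can be removed.

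\appendix

\section{Proof of Lemma 2}\label{AppStab}

Let $p,p'$ be densities of $\mathbf Y_S$ under the two instances, and let $m,m'$ be the corresponding means of $R=R_S$. By subadditivity $H^2(p,p')\le\eta$. Since $\int(R-m)p=0$, H\"older's inequality with exponents $1+\epsilon$ and $1/q$ gives
\[
\Big|\int(R-m)\min(p,p')\Big|=\Big|\int(R-m)(p-p')_+\Big|
\le\sigma\Big(\int\Big(\frac{(p-p')_+}p\Big)^{1/q}p\Big)^q\le\sigma s^q,
\]
where $s=4\int(\sqrt p-\sqrt{p'})_+^2$. The last step uses $1/q\ge2$, $(p-p')_+\le p$ and $(p-p')_+^2\le4p(\sqrt p-\sqrt{p'})_+^2$. The same bound holds with the roles exchanged and a quantity $s'$, and $s+s'\le8\eta$. Subtracting the two integrals and using concavity,
\[
|m-m'|\int\min(p,p')\le2\sigma(4\eta)^q\le4\sigma\eta^q.
\]
The total variation distance is at most $\sqrt{2\eta}\le1/2$, so $\int\min(p,p')\ge1/2$. $\square$

\section{Proofs of Lemma 3 and the Upper Bounds in Theorem 4}\label{AppConvex}

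\noindent\emph{Proof of Lemma 3:} Write $h=h_{i,S}$. Mix two members of $\mathcal P_i$ with a common member of mean $z$. Joint convexity of $H^2$ gives
\begin{equation}
h\big(z+t(a-z),\,z+t(b-z)\big)\le t\,h(a,b),\qquad a,b,z\in J_i,\ t\in[0,1].\label{shrink}
\end{equation}
Every subinterval of $[a,b]$ is the image of $[a,b]$ under such a contraction with $z\in[a,b]$. So the endpoints of a subinterval of relative length $t$ have $h$-value at most $t\,h(a,b)$.

\emph{(a)} Apply (\ref{shrink}) to the middle third of $I$, with $t=2/3$ and $z$ the endpoint shared by $I$ and $I'$.

\emph{(b)} The expected reward is affine in each $\nu_i$. By Assumption A and convexity, $r_{\bs\theta}(S)$ is affine in each $\theta_i$. It is therefore a polynomial, and continuous.

Let $\mathbf c$ be the centre of $\prod_iI_i$ and let $\bs\theta$ be any of its points. Put $\mathbf x^j=\bs\theta+(2/3)^j(\mathbf c-\bs\theta)$. The segment from $x_i^0$ to $x_i^1$ lies in the middle third of $I_i$ and has at most half its length. Hence $h_{i,S}(x_i^0,x_i^1)\le\omega_{i,S}(I_i)/2$. Applying (\ref{shrink}) with $z=\theta_i$ gives
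\[
\sum_ih_{i,S}(x_i^j,x_i^{j+1})\le(2/3)^j\eta/2.
\]
So for each $j$ there are two instances, with means $\mathbf x^j$ and $\mathbf x^{j+1}$, to which Lemma 2 applies with $(2/3)^j\eta$. Different steps may use different distributions with mean $\mathbf x^j$, but by Assumption A these have the same expected reward. Summing over $j$ and using $(2/3)^q\le1-q/3$,
\[
|r_{\mathbf c}(S)-r_{\bs\theta}(S)|\le\frac{8\sigma\eta^q}{1-(2/3)^q}\le\frac{24\sigma\eta^q}q.
\]

\emph{(c)} Put $\omega=\omega_{i,S}(I)$. If $\omega=0$ take $\phi=0$. Otherwise consider the convex set of pairs $(\nu,\nu')$ in $\mathcal P_i$ whose means are at most $a$ and at least $b$ respectively. Write $P=K_{i,S}\nu$ and $Q=K_{i,S}\nu'$. By the remark after (\ref{shrink}), every pair has $H^2(P,Q)\ge\omega$. The function
\[
F(\phi;\nu,\nu')=\tfrac12\big(\E_Pe^\phi+\E_Qe^{-\phi}\big)
\]
is convex in $\phi$ and affine in the pair. For a fixed pair with densities $p,p'$, truncate $\frac12\ln(p'/p)$ to $[-T,T]$, where $e^{-T}=\omega/4$. The resulting $\phi$ satisfies $pe^\phi\le\sqrt{pp'}+pe^{-T}$ and $p'e^{-\phi}\le\sqrt{pp'}+p'e^{-T}$. Hence $F\le1-3\omega/4$.

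We use the minimax theorem of \citet{Fan}. It states that $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous on a compact convex set in the minimised variable, and concave on a convex set in the other. Under (C1), let $\phi$ range over the ball of radius $T$ in $L^\infty$ with the weak* topology. There $F$ is lower semicontinuous, being the supremum of its continuous affine tangents. Under (C2), let $\phi$ range over the bounded continuous functions and apply the theorem to $-F$, with the pairs as the compact set. For a fixed pair the infimum over these functions is still at most $1-3\omega/4$, by bounded approximation in $L^1(P+Q)$.

In both cases some bounded $\phi$ has $\frac12(\sup\E_Pe^\phi+\sup\E_Qe^{-\phi})\le1-\omega/2$. Adding a constant to $\phi$ makes both suprema equal to their geometric mean, which is at most $1-\omega/2\le e^{-\omega/2}$. $\square$

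\medskip\noindent\emph{Proof of (\ref{gap}) and (\ref{free}):} We check the hypotheses of Lemma 1 with $N_\ell=7kL_\ell/\eta_\ell$.

\emph{Length.} Each pass through the loop increases $\sum_iV_i$ by more than $\eta_\ell/2$. Each $V_i$ stays below $2L_\ell+1\le3L_\ell$. So the phase lasts at most $1+6kL_\ell/\eta_\ell\le N_\ell$ rounds.

\emph{Errors.} Suppose $\mu_i$ is in the lower third of $I_i$. By Lemma 3(c), $\exp(Z_i+V_i/2)$ is a supermartingale started at $1$, however the combinations are chosen. To discard $\mu_i$ it must reach $e^{L_\ell}$, which has probability at most $e^{-L_\ell}$ by Ville's inequality. For the upper third use $\exp(-Z_i+V_i/2)$. The middle third is never discarded. The total error probability is at most $ke^{-L_\ell}\le N_\ell/n$.

\emph{Oscillation.} We claim that at the start of phase $\ell$ every active $S$ has $\sum_i\omega_{i,S}(I_i)\le\eta_\ell$. This holds for $\ell=0$. At the end of phase $\ell$, the open arms contribute some $W\le\eta_\ell/2$ to the sum. By Lemma 3(a), the whole sum is then at most $W+\frac23(\eta_\ell-W)\le\frac56\eta_\ell$. Active sets are nested, so the claim follows. By Lemma 3(b) we may take $2o_\ell=G\eta_\ell^q$, with $G=96\sigma/q$, when $\eta_\ell\le1/8$. Otherwise we take $o_\ell=\infty$.

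\emph{Summation.} Since $L_\ell\le C\ln n$, the phases with $\eta_\ell>1/8$ contribute at most $Ck\Delta_{max}\ln n$ to (\ref{general}). The other phases in that sum have $\eta_\ell\ge\eta_*:=(\Delta/G)^{1/q}$. For these,
$L_\ell\le\big(1+\ln(\eta_\ell/\eta_*)\big)\ln(e+n\eta_*)$. As $\eta_\ell$ is geometric and $1-q\ge1/2$, they contribute at most
\[
14kG\sum_{\eta_\ell\ge\eta_*}\eta_\ell^{q-1}L_\ell\le CkG\eta_*^{q-1}\min\{\ln n,\ \ln(e+n\eta_*)\}.
\]
Now $G\eta_*^{q-1}=C_\epsilon(u/\Delta)^{1/\epsilon}$, so $\Delta=\Delta_{min}$ gives (\ref{gap}). Choosing $\Delta$ so that $\eta_*=k\ln(ek)/n$ gives (\ref{free}). $\square$

\section{Proof of Lemma 5}\label{AppApprox}

\emph{(a)} For complex $z$ let $P_z(x)=e^{-z}z^x/x!$, so that $\sum_x|P_z(x)|=e^{|z|-\mathrm{Re}\,z}$. Put $z=M\cos^2(\varphi/2)$. Then $P_z(x)$ is an entire, even, $2\pi$-periodic function of $\varphi$, with an expansion $\sum_{j\ge0}c_j(x)\cos j\varphi$. On the line $\mathrm{Im}\,\varphi=s>0$,
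\[
|z|-\mathrm{Re}\,z=2M\big(\mathrm{Im}\cos(\varphi/2)\big)^2\le M(\cosh s-1).
\]
Moving the Fourier integral to this line gives $\sum_x|c_j(x)|\le2e^{M(\cosh s-1)-js}$. Take $s=\ln(1+d/M)$. Then $M(\cosh s-1)=d(1-e^{-s})/2\le ds/2$, and so
\[
\sum_x\sum_{j\ge d}|c_j(x)|\le\frac{2e^{-ds/2}}{1-e^{-s}}=2(1+M/d)e^{-\Lambda(d)/2}.
\]
For $\theta=M\cos^2(\varphi/2)$ with $\varphi\in[0,\pi]$, let $\psi(\theta)=(\cos j\varphi)_{j<d}$. Let $a(x)=(c_j(x))_{j<d}$ and $\zeta(x)=\sum_{j\ge d}|c_j(x)|+|a(x)|/B$. Since $\sum_x|a(x)|<\infty$, we have $\sum_x\zeta(x)\le\xi$ for large $B$.

\emph{(b)} By rescaling, it suffices to find $f_j$ with $|f_j|\le1$ whose expectation vanishes at $\theta_l$ for $l\ne j$ and has modulus at least $e^{-20\Lambda(d)}$ at $\theta_j$. We use $\E_\theta z^X=e^{\theta(z-1)}$.

Suppose first that $\tau:=\pi d/M\le1$. Let $\theta_l=lM/d$ and
\[
f_j(x)=\frac1{2\tau}\int_{-\tau}^\tau(1-\tau^2+\mathrm it)^xe^{-\mathrm it\theta_j}\,dt.
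\]
This is real by symmetry, and $|f_j|\le1$ because $(1-\tau^2)^2+\tau^2\le1$. Since $\tau(\theta_l-\theta_j)=\pi(l-j)$, we get $\E_{\theta_l}f_j=e^{-\tau^2\theta_j}\mathds I\{j=l\}$. Finally $\tau^2\theta_j\le\pi^2d^2/M\le2\pi^2\Lambda(d)\le20\Lambda(d)$.

Suppose instead that $d>M/\pi$. Let $s=(1-e^{-M/d})/d$, so that $sd\ge1/(1+d/M)$. Put $y_l=1-ls$ and $\theta_l=-d\ln y_l\in[0,M]$ for $0\le l\le d$. Write
\[
2^{-d}\prod_{l\ne j}(y-y_l)=\sum_{m=0}^db_my^m,\qquad f_j(x)=\sum_{m=0}^db_m(1-m/d)^x,
\]
with $0^0=1$. Then $|f_j|\le\sum_m|b_m|\le1$, and $\E_{\theta_l}f_j$ is the value of the polynomial at $y_l$. This is zero for $l\ne j$. For $l=j$ its modulus is
\[
(s/2)^dj!\,(d-j)!\ge\Big(\frac{sd}{4e}\Big)^d\ge\big(4e(1+d/M)\big)^{-d}\ge e^{-10\Lambda(d)},
\]
because $\ln(4e)\le9\ln(1+1/\pi)$. $\square$

\section{Proofs of Theorem 6 and Proposition 7}\label{AppPoisson}

\noindent\emph{Proof of Theorem 6:} We apply Lemma 1 with $N_\ell=N+2k$. Condition (i) is immediate. Fix a phase and write $\eta=\eta_\ell$. Since $\Lambda(4)<27$ we have $d\ge4$, and so
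\begin{equation}
\xi=\frac{3M}d(1+d/M)^{1-d/2}\le\frac{3M}de^{-\Lambda(d)/4}\le\frac{3M}d2^{-\ell-9}=\frac\eta{2^9kd}.\label{xi}
\end{equation}

\emph{Errors.} We may assume $N\le n$, since otherwise the phase does not end. Let $\mu^\circ$ be a grid point within $n^{-2}$ of $\mu_i$. Then $Q_{i,\mu_i}$ and $Q_{i,\mu^\circ}$ are within $n^{-2}$ in total variation, and their $N$-fold products are within $1/n$.

Under $\mu^\circ$, apply Markov's inequality to the square root of the likelihood ratio. A given $\theta$ has likelihood at least that of $\mu^\circ$ with probability at most $\exp(-NH^2(Q_{i,\theta},Q_{i,\mu^\circ}))$. The grid has at most $2Mn^2$ points. So, under $\mu_i$, we have $H^2(Q_{i,\hat\theta_i},Q_{i,\mu^\circ})\le L/N$ with probability at least $1-2/n$. Also $H^2(Q_{i,\mu_i},Q_{i,\mu^\circ})\le n^{-2}\le L/N$. By the triangle inequality $\mu_i$ is retained on this event. A union bound over the arms gives (ii).

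\emph{Oscillation.} Put $\delta=\overline p-\underline p$ and
\[
\beta_{i,S}=\int\delta^2/\overline p .
\]
We claim that $\sum_i\beta_{i,S}\le\eta_\ell$ for every active $S$ at the start of phase $\ell$. For $\ell=0$,
\[
\beta_{i,S}\le\int\overline p\le\sum_x\sup_\theta P_\theta(x)\le1+\int_0^M\sum_x|\partial_\theta P_\theta(x)|\,d\theta\le3M.
\]
Assume the claim for phase $\ell$, and mark the updated sets and envelopes with primes. The derivative of the design criterion at $\pi$ in the direction of an active $S$ is nonpositive, so
\begin{equation}
\sum_i\mathrm{tr}(\bar A_i^{-1}A_{i,S})\le kd.\label{design}
\end{equation}
Take $\theta_1,\theta_2\in I_i'$ and let $v=\psi(\theta_1)-\psi(\theta_2)$, so that $|v|^2\le4d$. By the update and the triangle inequality,
\[
\sum_S\pi(S)H^2(K_{i,S}P_{\theta_1},K_{i,S}P_{\theta_2})=H^2(Q_{i,\theta_1},Q_{i,\theta_2})\le16L/N.
\]
Lemma 5(a) gives $|\tilde a^\top v-(p_{\theta_1}-p_{\theta_2})|\le2\tilde\zeta$ and $\int\tilde\zeta\le\xi$. Since $w$ dominates $p_{\theta_1}$, $p_{\theta_2}$ and $\tilde\zeta$,
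\[
(\tilde a^\top v)^2/w\le8\big(\sqrt{p_{\theta_1}}-\sqrt{p_{\theta_2}}\big)^2+8\tilde\zeta.
\]
Integrating and averaging over $\pi$, we obtain $v^\top\bar A_iv\le\rho:=256L/N+12\xi$. This holds for all $\theta_1,\theta_2\in I_i'$. By Cauchy--Schwarz, therefore,
$\delta'\le(\rho\,\tilde a^\top\bar A_i^{-1}\tilde a)^{1/2}+2\tilde\zeta$. Using (\ref{design}), (\ref{xi}) and the choice of $N$, every active $S$ satisfies
\begin{equation}
\sum_i\int\frac{\delta'^2}w\le2\rho kd+8k\xi\le kd\Big(\frac{512L}N+32\xi\Big)\le\frac\eta8.\label{old}
\end{equation}
The denominator in (\ref{old}) involves the old envelope, which may be much larger than the new one. However, $I_i'\subseteq I_i$, so wherever $\overline p'>0$,
\[
\delta'/\overline p'=1-\underline p'/\overline p'\le1-\underline p/\overline p=\delta/\overline p\le1.
\]
A second use of Cauchy--Schwarz now gives
\[
\sum_i\beta_{i,S}'\le\sum_i\int\delta'\,\frac\delta{\overline p}
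\le\Big(\sum_i\int\frac{\delta'^2}w\Big)^{1/2}\Big(\sum_i\int\frac{\delta^2}{\overline p^2}(\overline p+\tilde\zeta)\Big)^{1/2}
\le\sqrt{\frac\eta8(\eta+k\xi)}\le\frac\eta2.
\]
This proves the claim. Any $\theta_1,\theta_2\in I_i$ satisfy $H^2(p_{\theta_1},p_{\theta_2})\le\beta_{i,S}$. So by Lemma 2 we may take $o_\ell=8\sqrt{u\eta_\ell}$ when $\eta_\ell\le1/8$, and $o_\ell=\infty$ otherwise.

\emph{Summation.} Every phase in the sum in (\ref{general}) has $\eta_\ell>1/8$ or $\eta_\ell\ge\Delta^2/(256u)$. Hence $\ell\le C\lambda$, and $d\le CD(\lambda)$ by (\ref{Dfacts}). There are at most $CL$ phases with $\eta_\ell>1/8$, and their $N_\ell$ sum to at most $CkD(\lambda)L$. The others have $N_\ell\le CkD(\lambda)L/\eta_\ell$, and contribute at most
\[
CkD(\lambda)L\sum_{\eta_\ell\ge\Delta^2/(256u)}\sqrt{u/\eta_\ell}\le CkD(\lambda)L\,u/\Delta.
\]
Since $L\le C\ln(Mn)$, the theorem follows. $\square$

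\medskip\noindent\emph{Proof of Proposition 7:} In phase $\ell$ let $\eta_\ell=2^{-\ell}$ and $N=4k\ln n/\eta_\ell$. Set $\gamma_{i,S}=0$ for $i\notin S$, and ignore the arms with $\gamma_{i,S}=0$ for all active $S$. Choose $\pi$ on the active combinations to maximise $\sum_i\ln\bar\gamma_i$, where $\bar\gamma_i=\sum_S\pi(S)\gamma_{i,S}$. As in (\ref{design}), $\sum_i\gamma_{i,S}/\bar\gamma_i\le k$ for every active $S$. By Carath\'eodory's theorem we may take $\pi$ to have at most $k+1$ atoms.

Play each $S$ exactly $\lceil N\pi(S)\rceil$ times. The total count $Z_i$ from arm $i$ is Poisson with mean $G_i\mu_i$, for a known $G_i\ge N\bar\gamma_i$. Retain those $\theta\in I_i$ with $(\sqrt{G_i\theta}-\sqrt{Z_i})^2\le\ln n$. By Chernoff's bound and the inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, this discards $\mu_i$ with probability at most $2/n$. Two retained values satisfy
\[
H^2(P_{\gamma_{i,S}\theta_1},P_{\gamma_{i,S}\theta_2})\le\tfrac12\gamma_{i,S}(\sqrt{\theta_1}-\sqrt{\theta_2})^2\le\frac{2\gamma_{i,S}\ln n}{N\bar\gamma_i},
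\]
and the right side sums over $i$ to at most $\eta_{\ell+1}$. Apply Lemma 1 with $\Delta=\Delta_{min}$, $N_\ell=N+2k$ and $o_\ell$ as in the previous proof, and sum the geometric series. $\square$

\section{Proofs of the Lower Bounds}\label{AppLower}

We use a standard change of measure \citep[Chapters 14--16]{LS}. Consider combinations $S_0,\dots,S_m$ and instances $0,\dots,m$ with the following properties. In instance $0$, each $S_j$ with $j\ge1$ has gap at least $\Delta$. In instance $j\ge1$, $S_0$ has gap at least $\Delta$. Instances $0$ and $j$ give the same distribution of observations except under $S_j$, where the Kullback--Leibler divergence from the first to the second is at most $\varkappa$.

Let $\mathcal R$ be the largest regret of an algorithm over these instances. In instance $0$, some $S_j$ with $j\ge1$ is played at most $\mathcal R/(m\Delta)$ times in expectation. So the divergence between the histories under $0$ and $j$ is at most $x=\varkappa\mathcal R/(m\Delta)$. The Bretagnolle--Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-KL(P,Q)}$. Applied to the event that $S_0$ is played at most $n/2$ times, it gives $2\mathcal R\ge n\Delta e^{-x}/4$. Thus $e^{2x}\ge xe^x\ge n\varkappa/(8m)$, that is,
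\begin{equation}
\mathcal R\ge\frac{m\Delta}{2\varkappa}\ln\frac{n\varkappa}{8m}.\label{lower}
\end{equation}
In each application $S_0$ is the empty combination and pays a constant.

\medskip\noindent\emph{Proof of the converse in Theorem 4:} Let $s=(6\Delta)^{1/q}/6\le1/6$. Let $\mathcal P_i$ consist of the distributions on $\{0,\Delta/s\}$ that give mass at most $3s$ to the nonzero point. Their central moments of order $1+\epsilon$ are at most $6s(\Delta/s)^{1+\epsilon}=1$. The combination $S_i=\{i\}$ reveals and pays $X_i$, and $S_0$ pays $2\Delta$. In instance $0$ every arm has mass $s$ at the nonzero point. In instance $i$ the mass for arm $i$ is raised to $3s$. The divergence is at most $(2s)^2/(3s(1-3s))\le3s$. Apply (\ref{lower}) with $m=k$ and $\varkappa=3s$, and use $6^{1/q}\ge16$. $\square$

\medskip\noindent\emph{Proof of the lower bounds in Theorem 8:} Put $\lambda_0=\ln(1/\Delta)$ and
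\[
d=\Big\lfloor D\Big(\frac1{20}\ln\frac1{8\Delta}\Big)\Big\rfloor .
\]
The argument of $D$ is at least $\max(\ln2,\lambda_0/40)$. So (\ref{Dfacts}) gives $d\ge\max(1,D(\lambda_0)/80)$ and $kd\le2kM\lambda_0\le\Delta^{-2}$. Also $8\Delta\le e^{-20\Lambda(d)}$, so Lemma 5(b) applies with $\alpha=8\Delta$.

For $1\le i\le k$ and $1\le j\le d$, let combination $(i,j)$ play arm $i$ alone, through the filter
\[
Y_i\mid X_i\sim Bernoulli\big(\tfrac12+\tfrac14f_j(X_i)\big),
\]
with reward $Y_i$. Let $S_0$ pay $\frac12+\Delta$. In instance $0$ all means are $\theta_0$, so every observation is a fair coin. In instance $(i,j)$ the mean of arm $i$ is changed to $\theta_j$. Combination $(i,j)$ then succeeds with probability $\frac12+2\Delta$. Every other observation is still a fair coin, including those from arm $i$ through its other filters. All these instances have $\Delta_{min}=\Delta$.

The divergence is $-\frac12\ln(1-16\Delta^2)\le16\Delta^2$. So (\ref{lower}), with $m=kd$ and $\varkappa=16\Delta^2$, gives
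\[
\mathcal R_{all}\ge\frac{kd}{32\Delta}\ln\frac{2n\Delta^2}{kd}\ge\frac{kd}{32\Delta}\ln(n\Delta^4)\ge\frac{kd\ln n}{160\Delta}.
\]

For $\mathcal R_{bin}$, let $S_i=\{i\}$ reveal $X_i$ and pay $\mathds I\{X_i>0\}$, and let $S_0$ pay $\frac12+\Delta$. In instance $0$ all means are $\ln2$. In instance $i$ the mean of arm $i$ is $-\ln(\frac12-2\Delta)\le\ln2+5\Delta\le1$. The divergence is at most $(5\Delta)^2/\ln2\le40\Delta^2$. Then (\ref{lower}) with $m=k$ gives $\mathcal R_{bin}\ge k\ln n/(400\Delta)$. $\square$

\end{document}
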